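# Prediction Saves One Dimension: Sharp All-Time Bounds for Time-Varying Smooth Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that tracks a moving non-convex objective can remain nearly stationary while it is slowly carried uphill. However, the existing guarantees for prediction-correction on general non-convex functions do not limit this loss. Here, we determine its worst-case order over an infinite horizon, for objectives obtained by moving a fixed $C^p$ function of $m$ variables, where $2\le m<p$. With sampling period $h$, the loss is $\Theta(h^{(p-m)/(p-1)})$ for time-varying gradient descent. It is $\Theta(h^{(p-m+1)/(p-1)})$ for the FOA-Min and Cauchy Point algorithms of Iwakiri, Kamijima, Ito, and Takeda. Thus their prediction step is worth exactly one dimension. Furthermore, we propose a prediction that uses $j$ eigenpairs of the Hessian and show that it saves exactly $j$ more dimensions when $j\le m-2$ and $p\ge m+j+1$. The proofs rest on a quantitative Sard theorem in which the gradient is measured against a singular value of the Hessian.

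**Keywords.** time-varying optimization; non-convex optimization; prediction-correction method; quantitative Sard theorem

## 1 Introduction

When an objective changes in real time, a good solution has to be kept as well as found. We consider the problem

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x;t_k),\qquad t_k:=kh. \tag{1}
$$

A prediction-correction algorithm commits to a point $x_{k|k-1}$, pays the loss $\ell_k:=f(x_{k|k-1};t_k)$, improves the point, and then predicts the next one (Algorithm 1). Omitting the prediction gives time-varying gradient descent (TVGD).

> **Algorithm 1** (prediction-correction with one correction step). Given $x_{0|-1}$, repeat for $k=0,1,\dots$:
> 1. Pay $\ell_k=f(x_{k|k-1};t_k)$.
> 2. Correct: $x_k=x_{k|k-1}-\beta\nabla_xf(x_{k|k-1};t_k)$.
> 3. Predict: $x_{k+1|k}=x_k+s_k$.

Iwakiri et al. (2024) introduced two predictions for non-convex problems, First-Order Approximation Minimization (FOA-Min) and the Cauchy Point (CP). They analyzed them under the condition

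$$
|\nabla_tf(x;t)|\le Z\|\nabla_xf(x;t)\|, \tag{2}
$$

which makes the optimal value constant in time. They proved that the gradient norm is $O(h)$ on average. They also proved that every later iterate is either nearly stationary or almost as good as an earlier nearly stationary one.

These guarantees allow the loss to grow by $O(h^2)$ at every step. They also do not distinguish prediction from TVGD, which attains the same average under (2) (see Section 3). We therefore ask:

*If the algorithm is given a global minimizer, how far uphill can it be carried, and does the prediction help?*

### 1.1 Contributions

We study the **rebound**

$$
\mathcal R:=\sup_{0\le l\le k}(\ell_k-\ell_l).
$$

For a run started at a global minimizer, this is the largest optimality gap that ever occurs.

We consider objectives $f(x;t)=F(\phi(x;t))$, where $F$ is a fixed function of $m\ge2$ variables with $p$ bounded derivatives. This is the non-convex class for which Iwakiri et al. (2024, Proposition 4.2) verify (2). We assume neither convexity, nor a Polyak–Łojasiewicz (PL) inequality, nor nondegeneracy of critical points. Table 1 gives the results.

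**Table 1.** Worst-case rebound. LR-Min$(j)$ is proposed in Section 4.1.

| Algorithm | Used in the prediction | Smoothness | Rebound |
|---|---|---|---|
| TVGD | nothing | $p\ge m+1$ | $\Theta(h^{(p-m)/(p-1)})$ |
| FOA-Min | gradient | $p\ge m+1$ | $\Theta(h^{(p-m+1)/(p-1)})$ |
| CP | gradient, curvature along it | $p\ge m+1$ | $\Theta(h^{(p-m+1)/(p-1)})$ |
| LR-Min$(j)$, $j\le m-2$ | gradient, $j$ eigenpairs | $p\ge m+j+1$ | $\Theta(h^{(p-m+j+1)/(p-1)})$ |

For example, on $C^3$ functions of two variables the prediction improves the rebound from $\Theta(\sqrt h)$ to $\Theta(h)$. To our knowledge, this is the first separation in the order of $h$ between these predictions and TVGD under a common set of assumptions.

We also prove three limitations. No other rule for choosing a step in the same search directions improves the exponents. For $p\le m$, none of the algorithms has a rebound bounded by a power of $h$. Finally, (2) without the composite structure allows a constant rebound, however smooth $f$ is in $x$.

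### 1.2 Related Work on Tracking and Near-Critical Values

Popkov (2005) and Simonetto et al. (2016) analyzed TVGD and prediction-correction for strongly convex problems. Kamijima et al. (2025) obtained high-order accuracy when the target trajectory is smooth and the correction converges linearly near it. Kamijima et al. (2026) treated non-strongly convex problems, and Hallak (2026) studied a stationarity-based regret for non-convex ones. Ding et al. (2023) showed that time variation can help a tracker leave a poor local minimum. We quantify the opposite effect.

The closest result is due to Tadić and Doucet (2017). Using the quantitative Sard theorem of Yomdin (1983), they showed that gradient search with bias $\eta$ has asymptotic oscillation $O(\eta^{(p-m)/(p-1)})$ in the function value. Our upper bound for TVGD adapts their result. Applied to FOA-Min or CP, the same argument gives only the TVGD exponent.

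The improvement comes from Theorem 4.1. It is classical that nondegenerate Hessian directions can be eliminated in Sard's theorem. What we need is a bound that stays uniform as those directions degenerate.

Our examples use a function of the type constructed by Whitney (1935). They also use the oscillation of normalized gradient descent across a valley, studied by Arora et al. (2022). Leading Hessian eigenvectors have been used for preconditioning in static optimization by Doikov et al. (2024).

### 1.3 Notation

Let $f_k$, $g_k$, and $H_k$ be the value, gradient, and Hessian of $f(\cdot;t_k)$ at $x_k$, and let $\hat g_k:=\nabla_xf(x_{k|k-1};t_k)$. The $q$-th largest singular value of a matrix is $\sigma_q$, and $|\Sigma|$ is the Lebesgue measure of $\Sigma\subset\mathbb R$. We write

$$
\alpha_q:=\frac{p-m+q}{p-1}.
$$

Positive constants $c,C$ may change from line to line. They depend on the parameters in the hypotheses, but not on $h$, $k$, or the particular objective.

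## 2 Preliminary

### 2.1 Existing Algorithms

Fix a radius parameter $\zeta>0$ and a threshold $0\le\delta\le h^2$. TVGD takes $s_k=0$. FOA-Min and CP take $s_k=0$ if $\|g_k\|\le\delta$. Otherwise:

- FOA-Min takes $s_k=-\zeta h\,g_k/\|g_k\|$.
- CP minimizes $\langle g_k,s\rangle+\frac12s^\top H_ks$ over the segment from $0$ to the FOA-Min step.

This is Algorithm 3 of Iwakiri et al. (2024), with the current gradient as the direction and one correction step.

### 2.2 Assumption

**Assumption 2.1.** We have $f(x;t)=F(\phi(x;t))$, where $F\in C^p(\mathbb R^m)$, $p\ge2$, and $\phi:\mathbb R^d\times[0,\infty)\to\mathbb R^m$ is $C^3$. There are constants $M\ge1$ and $Z>0$ such that:

(i) The derivatives of $F$ of orders $1,\dots,p$, and $\nabla_x\phi$, $\nabla_{xx}\phi$, $\nabla_{xxx}\phi$, $\nabla_{tx}\phi$, have norm at most $M$.

(ii) $\sigma_m(\nabla_x\phi)\ge1/M$ and $\|\nabla_t\phi\|\le Z\sigma_m(\nabla_x\phi)$.

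(iii) $F(y)\le\ell_0+1/M$ implies $\|y\|\le M$.

The basic example is a parallel shift $F(x+u(t))$ with $\|\dot u\|\le Z$.

The assumption implies (2), the inequality $\|\nabla F(\phi)\|\le M\|\nabla_xf\|$, and bounds $\|\nabla_{xx}f\|\le L_1$ and $\|\nabla_{tx}f\|\le L_2$. We fix $0<\beta\le1/L_1$. The descent lemma and integration of (2) give

$$
f_k\le\ell_k-\tfrac\beta2\|\hat g_k\|^2, \tag{3}
$$

$$
f(x;t+h)\le f(x;t)+Zh\big(\|\nabla_xf(x;t)\|+L_2h\big). \tag{4}
$$

### 2.3 Tools from Semialgebraic Geometry

**Fact 2.1** (Yomdin 1983; stated in this form by Bourgain et al. 2012, Theorem 1.6). *Let $P$ be a polynomial of degree at most $D$ on $\mathbb R^m$, let $B$ be a ball of radius $r$, and let $\epsilon>0$. Then $\{P(y):y\in B,\ \|\nabla P(y)\|\le\epsilon\}$ is covered by $C(m,D)$ intervals of length $\epsilon r$.*

Applying this to a Taylor polynomial of degree $p-1$ gives the following.

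**Corollary 2.1.** *Suppose that the $p$-th derivative of $F$ is bounded by $M$. If $E\subset\mathbb R^m$ has diameter at most $Kr$ and $\|\nabla F\|\le Kr^{p-1}$ on $E$, then $F(E)$ is covered by $C(m,p,M,K)$ intervals of length $r^p$.*

**Fact 2.2** (Kurdyka 1992; with parameters, Kurdyka and Parusiński 2006). *Every semialgebraic set in $\mathbb R^a\times\mathbb R^m$ is a finite union of semialgebraic sets $B^i$ with the following property. For each $\tau\in\mathbb R^a$, any two points $y,y'$ of the fiber $B^i_\tau$ are joined in that fiber by an arc of length at most $C(m)\|y-y'\|$.*

## 3 Analysis of TVGD

Both upper bounds use an elementary observation about a real sequence $(v_i)$:

$$
\text{if }[v_{i-1},v_i]\subset\Sigma\text{ whenever }l<i\le k\text{ and }v_i>v_{i-1},\text{ then }v_k-v_l\le|\Sigma|. \tag{5}
$$

Indeed, if $v_k>v_l$, the increasing steps cover $[v_l,v_k]$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds with $p>m$. For sufficiently small $h$, TVGD satisfies $\mathcal R\le Ch^{\alpha_0}$.*

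*Proof.* Since $\|g_k\|\le2\|\hat g_k\|$, inequalities (3) and (4) give

$$
\ell_{k+1}\le\ell_k-\tfrac\beta2\|\hat g_k\|^2+2Zh\|\hat g_k\|+ZL_2h^2\le\ell_k-\tfrac\beta4\|\hat g_k\|^2+Ch^2. \tag{6}
$$

Let $\hat y_i:=\phi(x_{i|i-1};t_i)$, and suppose inductively that $\|\hat y_i\|\le M$ for $i<k$. If $i<k$ and $\ell_{i+1}>\ell_i$, then (6) shows that $\|\nabla F(\hat y_i)\|\le Ch$ and $\ell_{i+1}-\ell_i\le Ch^2$. Hence $[\ell_i,\ell_{i+1}]$ lies in the $Ch^2$-neighborhood $\Sigma$ of

$$
\{F(y):\|y\|\le M,\ \|\nabla F(y)\|\le Ch\}.
$$

Put $r=h^{1/(p-1)}$, so that $h^2\le r^p$, and cover the ball of radius $M$ by $Cr^{-m}$ cubes of side $r$. Corollary 2.1 gives $|\Sigma|\le Cr^{p-m}=Ch^{\alpha_0}$. By (5), $\ell_k-\ell_l\le Ch^{\alpha_0}$ for all $l\le k$. Taking $l=0$ and using Assumption 2.1(iii), we get $\|\hat y_k\|\le M$, which completes the induction. ∎

Inequality (6) uses only (2) and the bounds $L_1,L_2$. Summing it shows that TVGD has long-run average gradient norm $O(h)$. Under a PL inequality, it gives an asymptotic optimality gap $O(h^2)$. These are the same orders that Iwakiri et al. (2024) obtain with prediction.

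## 4 Proposed Method and Analysis of the Predictions

### 4.1 Low-Rank Approximation Minimization

Let $H_k^{(j)}$ be obtained from $H_k$ by keeping $j$ eigenvalues of largest absolute value and replacing the others by zero. The prediction **LR-Min$(j)$** takes a solution of least norm of

$$
\min_{\|s\|\le\zeta h}\ \langle g_k,s\rangle+\tfrac12s^\top H_k^{(j)}s.
$$

This trust-region problem can be solved in the span of $g_k$ and the $j$ eigenvectors. For $j=0$, it is FOA-Min with $\delta=0$.

**Definition 4.1.** A prediction is *$q$-accurate* if $\|s_k\|\le\zeta h$ and

$$
f(x_k+s_k;t_k)\le\min_{\|s\|\le\zeta h}f(x_k+s;t_k)+Ch^2\big(\sigma_q(H_k)+h\big)\quad\text{for all }k. \tag{7}
$$

**Lemma 4.1.** *Suppose that Assumption 2.1 holds with $p\ge3$. Then FOA-Min and CP are $1$-accurate, and LR-Min$(j)$ is $(j+1)$-accurate.*

*Proof.* For $\|s\|\le\zeta h$, the model of LR-Min$(j)$ differs from $f(x_k+s;t_k)-f_k$ by at most $\frac12\zeta^2h^2\sigma_{j+1}(H_k)+Ch^3$. Its minimizer therefore satisfies (7) with $q=j+1$.

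For $j=0$ the model is linear, and the FOA-Min step minimizes it. Skipping the step when $\|g_k\|\le\delta$ costs at most $\zeta h^3$ in this model. The CP step is no worse than the FOA-Min step in the full quadratic model, so it costs at most $\zeta^2h^2\sigma_1(H_k)$ in the linear one. ∎

The proof also applies when $H_k^{(j)}$ is replaced by any symmetric matrix within $C(\sigma_{j+1}(H_k)+h)$ of $H_k$. Exact eigenpairs are thus unnecessary.

### 4.2 A Sard Theorem Relative to the Hessian

We will see that a $q$-accurate prediction loses ground only near points where the gradient is at most of order $h(\sigma_q+h)$. The next theorem bounds the values taken at such points.

**Theorem 4.1.** *Let $1\le q<m$ and $p\ge m+q$. Suppose that the second and $p$-th derivatives of $F\in C^p(\mathbb R^m)$ are bounded by $M$. For $K,R\ge1$ and $0<h\le1$, define*

$$
\theta(y):=\sigma_q(\nabla^2F(y))+h,\qquad S:=\{y:\|y\|\le R,\ \|\nabla F(y)\|\le Kh\,\theta(y)\},
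$$

$$
\Sigma:=\bigcup_{y\in S}\big[F(y)-Kh^2\theta(y),\ F(y)+Kh^2\theta(y)\big].
$$

*Then $|\Sigma|\le C(m,p,M,K,R)\,h^{\alpha_q}$.*

This is Yomdin's exponent for $m-q$ variables. Where $\sigma_q$ is large, $S$ is close to a set of codimension $q$. Where $\sigma_q$ is small, $S$ can be larger, but the gradient on it is smaller.

*Proof.* Note that $p\ge3$. For $\lambda=h,2h,4h,\dots$ with $\lambda\le M+1$, let

$$
S_\lambda:=\{y\in S:\lambda\le\theta(y)<2\lambda\},\qquad r:=(\lambda h)^{1/(p-1)}.
$$

Since $h\le\lambda\le M+1$ and $2/(p-1)\ge1/(p-2)$, we have

$$
h\le r\le\lambda^{2/(p-1)}\le C\lambda^{1/(p-2)}. \tag{8}
$$

On $S_\lambda$ we have $\|\nabla F\|\le2Kr^{p-1}$ and $Kh^2\theta\le2Kr^p$. By Corollary 2.1, a subset of $S_\lambda$ of diameter $O(r)$ contributes $O(r^p)$ to $|\Sigma|$.

For $\lambda=h$, we cover $S_\lambda$ by $Cr^{-m}$ such sets. They contribute at most $Ch^{2(p-m)/(p-1)}\le Ch^{\alpha_q}$, because $p-m\ge q$. From now on, let $\lambda\ge2h$, so that $\sigma_q(\nabla^2F)\ge\lambda/2$ on $S_\lambda$.

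**(a) Local coordinates.** Let $\eta\in(0,1/4]$ be a constant to be chosen. Divide $\mathbb R^m$ into cubes of side $\rho=c\lambda^{1/(p-2)}$. Fix one cube $Q$, and let $P$ be the Taylor polynomial of $F$ of degree $p-1$ at its center. For $c$ small in terms of $\eta$,

$$
\|\nabla^2(F-P)\|\le\eta\lambda\quad\text{on }Q. \tag{9}
$$

For $I,J\subset\{1,\dots,m\}$ of size $q$, define the polynomial map

$$
\Phi_{IJ}(y):=\big(y_{J^c},\ \lambda^{-1}(\nabla P(y))_I\big)\in\mathbb R^m.
$$

Take $y\in S_\lambda\cap Q$ and put $A=\lambda^{-1}\nabla^2P(y)$. Then $\sigma_q(A)\ge1/4$. Make the standard maximal-volume choice of $I,J$, that is, maximize $|\det A_{IJ}|$.

By Cramer's rule, the entries of $A_{IJ}^{-1}A_{IJ^c}$ have absolute value at most $1$. By the Cauchy–Binet formula, $|\det A_{IJ}|\ge c(m)\,\sigma_1(A)\cdots\sigma_q(A)$. Every minor of size $q-1$ is at most $\sigma_1(A)\cdots\sigma_{q-1}(A)$ in absolute value, so $\|A_{IJ}^{-1}\|\le C(m)$. Since

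$$
D\Phi_{IJ}(y)^{-1}=\begin{pmatrix}\mathrm{Id}&0\\-A_{IJ}^{-1}A_{IJ^c}&A_{IJ}^{-1}\end{pmatrix},
$$

we obtain $\|D\Phi_{IJ}(y)^{-1}\|<\Lambda$ for a constant $\Lambda=\Lambda(m)$.

**(b) Covering $S_\lambda\cap Q$.** By Lemma A.1 in the appendix, $S_\lambda\cap Q$ is a union of at most $C_0=C_0(m,p)$ pieces. On each piece, for some $I,J$,

$$
\|y-y'\|\le C_0\|\Phi_{IJ}(y)-\Phi_{IJ}(y')\|.
$$

For $y,y'\in S_\lambda\cap Q$, inequality (9) gives

$$
\lambda^{-1}\|\nabla P(y)-\nabla P(y')\|\le4Kh+\eta\|y-y'\|.
$$

Choose $\eta\le1/(2C_0)$. Then two points of the same piece satisfy

$$
\|y-y'\|\le2C_0\big(\|y_{J^c}-y'_{J^c}\|+4Kh\big).
$$

Partition the $m-q$ coordinates in $J^c$ into intervals of length $r$. In view of (8), this covers $S_\lambda\cap Q$ by $C(\rho/r)^{m-q}$ sets of diameter $O(r)$.

**(c) Summation.** Let $V_\lambda$ be the total volume of the cubes $Q$ that meet $S_\lambda$. All these cubes lie in a fixed ball, so $V_\lambda\le C$. The contribution of $S_\lambda$ to $|\Sigma|$ is at most

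$$
C\,\frac{V_\lambda}{\rho^m}\Big(\frac\rho r\Big)^{m-q}r^p\le C\,V_\lambda\,h^{\alpha_q}\lambda^{\alpha_q-q/(p-2)}.
$$

If $p>3$, then $\alpha_q\ge2q/(p-1)>q/(p-2)$. The sum over $\lambda$ is geometric and is $O(h^{\alpha_q})$.

If $p=3$, then $m=2$, $q=1$, and the exponent of $\lambda$ is zero. In this case $\nabla^2P$ is constant, so (9) gives $\lambda/2\le\theta\le3\lambda$ throughout every cube that meets $S_\lambda$. Each point therefore lies in such cubes for at most three values of $\lambda$. Hence $\sum_\lambda V_\lambda\le C$, and the same bound follows. ∎

### 4.3 Rebound Analysis

We follow the value of the predicted point before the objective moves,

$$
v_k:=f(x_{k+1|k};t_k).
$$

The next lemma shows that, after the motion and the correction, this level is still within reach of the next prediction.

**Lemma 4.2.** *Suppose that Assumption 2.1 holds with $p\ge3$, and let $k\ge1$. Then $f_k\le v_{k-1}+Ch^2$. Moreover, there is a point $x'$ such that*

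$$
\|x'-x_k\|\le Zh,\qquad f(x';t_k)\le v_{k-1}+Ch^3.
$$

*Proof.* Write $z=x_{k|k-1}$. Solve $\dot x=-(\nabla_x\phi)^{+}\nabla_t\phi$ with $x(t_{k-1})=z$, where $+$ denotes the pseudoinverse. The speed is at most $Z$, and $\phi(x(t);t)$ is constant. Thus there is a vector $e$ with $\|e\|\le Zh$ and $f(z+e;t_k)=v_{k-1}$. Together with (3), this gives

$$
f_k\le v_{k-1}+Zh\|\hat g_k\|+\tfrac12L_1Z^2h^2-\tfrac\beta2\|\hat g_k\|^2.
$$

The first claim follows. If $\|\hat g_k\|\ge C_1h$ for a large constant $C_1$, then $f_k\le v_{k-1}$, and we take $x'=x_k$.

Suppose that $\|\hat g_k\|<C_1h$. In an orthonormal eigenbasis of $\nabla_{xx}f(z;t_k)$, for $\|s\|=O(h)$,

$$
f(z+s;t_k)=\ell_k+\sum_iQ_i(s_i)+O(h^3),\qquad Q_i(\tau):=b_i\tau+\tfrac12\lambda_i\tau^2,
$$

where $b_i$ are the components of $\hat g_k$. We define $e'$ so that $|e_i'|\le|e_i|$ and $Q_i(-\beta b_i+e_i')\le Q_i(e_i)$.

- If $\lambda_i\ge0$, let $e_i'=(1-\beta\lambda_i)e_i$. Then $-\beta b_i+e_i'=e_i-\beta Q_i'(e_i)$ is a descent step from $e_i$.
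- If $\lambda_i<0$, let $e_i'=\pm e_i$ with $b_ie_i'\le0$. Then $Q_i(-\beta b_i+e_i')\le-|b_ie_i|+\frac12\lambda_ie_i^2\le Q_i(e_i)$.

The point $x'=x_k+e'=z-\beta\hat g_k+e'$ has the required properties. ∎

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, $\zeta>Z$, $1\le q<m$, and $p\ge m+q$. For sufficiently small $h$, Algorithm 1 with a $q$-accurate prediction satisfies*

$$
\mathcal R\le Ch^{\alpha_q},\qquad\limsup_{k\to\infty}\|\hat g_k\|\le Ch^{\alpha_q/2}.
$$

With Lemma 4.1, this gives the upper bounds in the last three rows of Table 1. The second inequality controls every sufficiently late iterate, without averaging.

*Proof.* Testing (7) with a step of length $\zeta h$ along $-g_k$, and then using (4) and $\zeta>Z$, we obtain

$$
v_k\le f_k-\zeta h\|g_k\|+Ch^2,\qquad\ell_{k+1}\le f_k+Ch^2. \tag{10}
$$

Suppose inductively that $\|\phi(x_{i|i-1};t_i)\|\le M$ for $i<k$. Consider an index $1\le i<k$ with $v_i>v_{i-1}$, and put

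$$
\mu:=\min_{\|s\|\le\zeta h}f(x_i+s;t_i),\qquad\theta_i:=\sigma_q(H_i)+h.
$$

Let $x'$ be the point given by Lemma 4.2 at step $i$. By (7), for a constant $C_2$,

$$
\mu\le f(x';t_i)\le v_{i-1}+Ch^3<v_i+Ch^3\le\mu+C_2h^2\theta_i. \tag{11}
$$

We now use the penalization argument of Ekeland (1974). Set $a=2C_2h\theta_i/(\zeta-Z)$, and let $w$ minimize

$$
f(x;t_i)+a\|x-x'\|\quad\text{over}\quad\|x-x'\|\le(\zeta-Z)h.
$$

This ball lies inside the one defining $\mu$. On its boundary the penalized value is at least $\mu+2C_2h^2\theta_i>f(x';t_i)$. So $w$ is an interior point, and

$$
\|\nabla_xf(w;t_i)\|\le a,\qquad\mu\le f(w;t_i)\le f(x';t_i).
$$

Let $y=\phi(w;t_i)$. Since $\|w-x_{i|i-1}\|\le\beta M^2+\zeta h$, we have $\|y\|\le R$ for a constant $R$. Also $\|\nabla F(y)\|\le Ch\theta_i\le Ch$. With $B=\nabla_x\phi(w;t_i)$, the chain rule gives

$$
H_i=\nabla_{xx}f(w;t_i)+O(h)=B^\top\nabla^2F(y)B+O(h).
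$$

Hence $\theta_i\le C\theta(y)$, where $\theta$ is as in Theorem 4.1. For a suitable constant $K$, it follows that $y\in S$. By (11), both $v_{i-1}$ and $v_i$ are within $Kh^2\theta(y)$ of $F(y)$. Thus $[v_{i-1},v_i]\subset\Sigma$.

For $l\le k-2$, we combine (10), Lemma 4.2, (5), and (3):

$$
\ell_k\le f_{k-1}+Ch^2\le v_{k-2}+Ch^2\le v_l+|\Sigma|+Ch^2\le\ell_l+|\Sigma|+Ch^2.
$$

For $l=k-1$, the same bound follows from (10) and (3). Since $\alpha_q\le1$, Theorem 4.1 gives $\ell_k-\ell_l\le Ch^{\alpha_q}$. Taking $l=0$ completes the induction by Assumption 2.1(iii).

Finally, $(\ell_k)$ is bounded and $\limsup\ell_k-\liminf\ell_k\le\mathcal R$. By (3) and (10), $\frac\beta2\|\hat g_k\|^2\le\ell_k-\ell_{k+1}+Ch^2$. This proves the second inequality. ∎

## 5 Worst-Case Examples

### 5.1 Parallel Shifts

The exponents are attained by parallel shifts with bounded acceleration. In particular, the examples satisfy all of Assumption 4.1 of Iwakiri et al. (2024), including the bound on $\nabla_{tt}f$.

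**Theorem 5.1.** *Fix $m,p\ge2$, $0<\beta\le1$, and $Z,\zeta>0$. There are constants $M,c>0$ with the following property. For each algorithm below and each sufficiently small $h$, there are an objective $f(x;t)=F(x+u(t))$ on $\mathbb R^m$ and an initial point that satisfy Assumption 2.1 with $L_1=1$, and*

$$
\|\ddot u\|\le1,\qquad\min F=0,\qquad\ell_0=O(h^2),\qquad\sup_k\ell_k\ge c\,\omega(h).
$$

*Here:*

*(a) if $p>m$, then $\omega(h)=h^{\alpha_0}$ for TVGD;*

*(b) if $p>m$, then $\omega(h)=h^{\alpha_1}$ for FOA-Min and CP, and $\omega(h)=h^{\alpha_{j+1}}$ for LR-Min$(j)$ with $j\le m-2$;*

*(c) for all these algorithms, $\omega(h)=(\log(1/h))^{-m}$ if $p=m$, and $\omega(h)=1$ if $p<m$.*

The shift leads the iterate up a long, gently rising path. In (b), $j$ coordinates occupy the eigenvectors and one more absorbs the gradient step. The path uses the remaining $m-j-1$ coordinates.

*Proof.* We use the moving coordinates $\hat y_k=x_{k|k-1}+u(t_k)$ and $y_k=x_k+u(t_k)$. With $w_k=u(t_{k+1})-u(t_k)$, the iteration is

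$$
y_k=\hat y_k-\beta\nabla F(\hat y_k),\qquad\hat y_{k+1}=y_k+s_k+w_k, \tag{12}
$$

and $s_k$ is determined by $y_k$. We prescribe $(\hat y_k)$ and let (12) define $(w_k)$. It suffices to check that

$$
\|w_k\|\le Zh/2,\qquad\|w_{k+1}-w_k\|\le h^3. \tag{13}
$$

Indeed, take a smooth $\chi$ on $[0,1]$ that equals $0$ near $0$ and $\tau-1$ near $\tau=1$. Then

$$
u(t_k+\tau h):=u(t_k)+\tau w_k+\chi(\tau)(w_{k+1}-w_k)
$$

is smooth, with $\|\dot u\|\le3Z/4$ and $\|\ddot u\|\le1$ for small $h$.

Fix two smooth nonnegative functions with bounded derivatives:

- $U$ on $\mathbb R$, with $U(z)=z^2/2$ for $|z|\le2$ and $|U''|\le1$.
- $W$ on $\mathbb R^m$, which vanishes on $[-2,2]^m$, is a positive constant outside a bounded set, and has $\|\nabla^2W\|\le1/2$.

The iterates will stay where $W$ vanishes. Its only purpose is to ensure Assumption 2.1(iii).

For (a) and (b), take $G$ and $\gamma$ from Lemma A.2 in dimension $n$, with $r=(\epsilon h)^{1/(p-1)}$ for a small constant $\epsilon$. Then

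$$
\|\nabla G\|\le\epsilon h\ \text{ on }\gamma,\qquad G(\gamma(1))\ge c\,h^{(p-n)/(p-1)}.
$$

Put $\gamma_k=\gamma(\min\{k/T,1\})$. Below, $o(1)$ refers to $T\to\infty$ with $h$ fixed, uniformly in $k$.

**(a)** Let $n=m$, $F=G+W$, and $\hat y_k=\gamma_k$. Then $w_k=\gamma_{k+1}-\gamma_k+\beta\nabla G(\gamma_k)$. So $\|w_k\|\le\epsilon h+o(1)$, and $\|w_{k+1}-w_k\|=o(1)$ by uniform continuity. This gives (13) for large $T$, and $\ell_T=G(\gamma(1))$.

**(b)** Let $n=m-j-1$, with $j=0$ for FOA-Min and CP. For $(\bar z,z,\tilde y)\in\mathbb R^j\times\mathbb R\times\mathbb R^n$, define

$$
F(\bar z,z,\tilde y):=\tfrac12\sum_{i=1}^jU(\bar z_i)+\tfrac14U(z)+G(\tilde y)+W(\bar z,z,\tilde y). \tag{14}
$$

Near the path, the $j$ leading eigenvectors span the $\bar z$-space and have eigenvalue $1/2$. At $\bar z=0$, the gradient is orthogonal to them. LR-Min$(j)$ then takes the FOA-Min step, so we keep $\bar z=0$ and omit it.

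Put $\kappa=1-\beta/4$ and $e_k=h^{-1}\nabla G(\gamma_k-\beta\nabla G(\gamma_k))$. Then $\|e_k\|\le2\epsilon$, $e_0=0$, and $\|e_{k+1}-e_k\|=o(1)$.

*FOA-Min.* We seek an orbit $\hat y_k=((-1)^ka_kh,\gamma_k)$. The gradient at $y_k$ is then $h((-1)^k\kappa a_k/4,\ e_k)$. Write $N(a,e)=((\kappa a/4)^2+\|e\|^2)^{1/2}$. The $z$-component of $w_k$ vanishes if

$$
a_{k+1}=\Psi(a_k,e_k),\qquad\Psi(a,e):=\frac{\zeta\kappa a}{4N(a,e)}-\kappa a.
$$

Start at $a_0=\zeta/(1+\kappa)$, the fixed point of $\Psi(a,0)=\zeta-\kappa a$. For small $\epsilon$ and $\|e\|\le2\epsilon$, the map $\Psi(\cdot,e)$ sends $[a_0/2,3a_0/2]$ into itself with Lipschitz constant at most some $\kappa'<1$. In particular, $\|g_k\|\ge ch>\delta$. Moreover, $a_1=a_0$ and

$$
|a_{k+2}-a_{k+1}|\le\kappa'|a_{k+1}-a_k|+C\|e_{k+1}-e_k\|,
$$

so $|a_{k+1}-a_k|=o(1)$. The $\tilde y$-component of $w_k$ is

$$
\gamma_{k+1}-\gamma_k+\beta\nabla G(\gamma_k)+\zeta h\,e_k/N(a_k,e_k).
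$$

Its norm is at most $C\epsilon h+o(1)$, and its increments are $o(1)$. Thus (13) holds.

*CP.* Take $\hat y_k=(ah,\gamma_k)$ with $a=Z/12$. The gradient at $y_k$ is $h(\kappa a/4,e_k)$. For small $\epsilon$, we have $g_k^\top H_kg_k>0$ and

$$
\|s_k\|\le\frac{\|g_k\|^3}{g_k^\top H_kg_k}\le2ah.
$$

The step $s_k$ depends continuously on $\gamma_k$. Hence $\|w_k\|\le(3a+\epsilon)h+o(1)$ and $\|w_{k+1}-w_k\|=o(1)$, which gives (13).

For both orbits, $\ell_0=O(h^2)$ and $\ell_T\ge G(\gamma(1))\ge ch^{\alpha_{j+1}}$.

**(c)** Apply Lemma A.2 with $n=m$ and $r=h^3/2$, and let $F=G+W$. Let $\hat y_k$ run through the chain in part (iii) of that lemma and then stay at its last point. The gradient and Hessian vanish at every point of the chain, so none of the algorithms moves. Therefore $w_k=\hat y_{k+1}-\hat y_k$, which satisfies (13). Part (ii) of the lemma gives the bound. ∎

### 5.2 Other Step Rules

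The next result shows that the exponent is set by the search directions. It covers, for example, exact minimization over those directions within the trust region.

**Proposition 5.1.** *Let $p>m$ and $0\le j\le m-2$. Consider any deterministic rule that knows $f(\cdot;t)$ for all $t\le t_k$ and chooses $s_k$, with $\|s_k\|\le\zeta h$, in the span of $g_k$ and the $j$ leading eigenvectors of $H_k$. Then the conclusion of Theorem 5.1 holds with $\omega(h)=h^{\alpha_{j+1}}$, apart from the bound on $\ddot u$.*

*Proof.* Use the function (14) and start at $(0,Zh/4,\gamma_0)$. Once $s_k$ is chosen, define the three components of $w_k$ as follows. The first is zero. The second is $\pm Zh/4$, with the sign of the $z$-component of $y_k+s_k$. The third places the last block of $\hat y_{k+1}$ at $\gamma_{k+1}$.

The correction contracts $\bar z$ and $z$, so both remain $O(h)$. The $z$-component of $\hat y_k$ has absolute value at least $Zh/4$, so that of $g_k$ has absolute value at least $\kappa Zh/16$. The last two components of $s_k$ are proportional to those of $g_k$. Hence the $\tilde y$-component of $s_k$ has norm at most $32\zeta\epsilon h/(\kappa Z)$.

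It follows that $\|w_k\|\le Zh/2$ for small $\epsilon$ and large $T$. Interpolate by a smooth $u$ with $\|\dot u\|\le Z$ that is constant near each $t_k$. The choice of $w_k$ then does not alter the objective at times up to $t_k$. As before, $\ell_T\ge G(\gamma(1))$. ∎

### 5.3 Objectives That Change Shape

**Proposition 5.2.** *Fix $p\ge2$, $0<\beta\le1$, $Z,\zeta>0$, and one of TVGD, FOA-Min, CP, and LR-Min$(j)$. For each small $h$, there is a smooth objective satisfying (2), with optimal value $0$, and a run with $\ell_0=O(h^2)$ and $\sup_k\ell_k\ge c$. The dimension, the $x$-derivatives of orders $1,\dots,p$, and $\nabla_tf$, $\nabla_{tx}f$, $\nabla_{tt}f$ are bounded independently of $h$.*

*Proof.* Let $V$ be smooth and nondecreasing, with $V=0$ on $(-\infty,1/3]$ and $V=1$ on $[2/3,\infty)$. Repeat construction (a) or (b) with $n=1$, $\gamma(\tau)=\tau$, and $W=0$, replacing $G$ by

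$$
G_\vartheta(\tilde y):=\epsilon h\,U(\tilde y)+c_0\big[\vartheta V(\tilde y)+(1-\vartheta)V(\tilde y-1)\big].
$$

Here $c_0>0$ is a constant small enough that $|G_\vartheta''|\le1/4$.

Keep $\vartheta=0$ until time $t_T$. Since $|G_0'|\le\epsilon h$ on $[0,1]$, the iterate reaches $\tilde y=1$. Then raise $\vartheta$ smoothly to $1$, with $|\dot\vartheta|\le h^2$ and $|\ddot\vartheta|\le1$. Near $\tilde y=1$ this only adds the constant $c_0\vartheta$. The iterates are therefore unchanged, and the loss reaches at least $c_0$.

It remains to check (2). The shift contributes at most $\frac34Z\|\nabla_xf\|$ to $|\nabla_tf|$. The change of $\vartheta$ contributes at most $c_0h^2$, and only where $1/3\le\tilde y\le5/3$. There $\|\nabla_xf\|\ge G_\vartheta'\ge\epsilon h/3$, so (2) holds for small $h$. ∎

## 6 Summary & Future Directions

We determined how much of its progress a tracker can lose on a moving non-convex landscape. The predictions of FOA-Min and CP replace $m$ by $m-1$ in the exponent for TVGD. In the range of Table 1, each Hessian eigenpair removes one further dimension.

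These are worst-case results. The examples depend on $h$ and may need long horizons, and we have not estimated how the constants grow with $m$. We have also not determined the rate of LR-Min$(j)$ when $m<p\le m+j$ or $j\ge m-1$. Another question is whether predictions built from several past gradients can save several dimensions without Hessian information.

## Appendix A. Technical Lemmas

**Lemma A.1.** *Let $\Phi:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most $D$, and let $\Lambda>0$. Let $E$ be the set where $D\Phi$ is invertible and $\|D\Phi^{-1}\|<\Lambda$. Then $E$ is a union of at most $C(m,D)$ sets, on each of which*

$$
\|y-y'\|\le C(m)\,\Lambda\,\|\Phi(y)-\Phi(y')\|.
$$

*Proof.* Regard $\Lambda$ and the coefficients of $\Phi$ as parameters. The fibers of $\Phi|_E$ are discrete and semialgebraic, hence finite. Take a cylindrical decomposition of $\{(\Phi(y),y):y\in E\}$, with the parameters placed first. It expresses $E$ as a union of boundedly many sets $\psi(B)$, where $B$ is semialgebraic, $\psi:B\to E$ is continuous, and $\Phi\circ\psi=\mathrm{id}$.

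By Fact 2.2, after a bounded subdivision, any two points of $B$ are joined in $B$ by an arc of length at most $C(m)$ times their distance. By continuity, $\psi$ agrees near each point of $B$ with a local inverse of $\Phi$. It is therefore locally $\Lambda$-Lipschitz, and it multiplies the length of such an arc by at most $\Lambda$. ∎

The next lemma is a finite version of the example of Whitney (1935).

**Lemma A.2.** *Let $n\ge1$, $p\ge2$, and $0<r\le1/2$. There are a nonnegative $G\in C^\infty(\mathbb R^n)$, whose derivatives of orders $1,\dots,p$ are bounded by $1/4$, and a polygonal path $\gamma:[0,1]\to[0,1]^n$ such that:*

*(i) $G(\gamma(0))=0$, and $\|\nabla G\|\le r^{p-1}$ on $\gamma$.*

*(ii) With $c=c(n,p)$, the value $G(\gamma(1))$ is at least $cr^{p-n}$ if $p>n$, at least $c(\log(1/r))^{-n}$ if $p=n$, and at least $c$ if $p<n$.*

*(iii) A finite chain of points of $\gamma$, with consecutive distances at most $r$, joins $\gamma(0)$ to $\gamma(1)$, and $G$ is constant near each of its points.*

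*Proof.* **The path.** Let $\nu(a)$ be the exponent of $3$ in the integer $a$, and put

$$
D_N:=\sum_{a=1}^{3^N-1}3^{n\nu(a)/p}=2\sum_{\nu=0}^{N-1}3^{N-1-\nu+n\nu/p}.
$$

This is of order $3^N$, $N3^N$, or $3^{nN/p}$ according as $p>n$, $p=n$, or $p<n$. Take the least $N\ge1$ with $r_0:=1/D_N\le r$. Then $r_0\ge cr$. Define a grid in $[0,1]$ by

$$
\xi_0=0,\qquad\xi_a=\xi_{a-1}+r_03^{n\nu(a)/p}\quad(1\le a<3^N).
$$

Enumerate $\{0,\dots,3^N-1\}^n$ in the order of the $n$-dimensional Peano curve (see Milne 1980). Consecutive points differ by one in a single coordinate, and each aligned block of side $3^i$ is visited consecutively. Let $\gamma$ join the corresponding vertices $(\xi_{a_1},\dots,\xi_{a_n})$ in this order. Call an edge *short* if its length is $r_0$, and *long* otherwise.

**The values.** Let $\Gamma$ consist of all vertices and all long edges of $\gamma$. On $\Gamma$, define $G$ as $r_0^p$ times the number of short edges already traversed. There are $3^{nN}-3^{n(N-1)}$ short edges. So $G(\gamma(1))$ is of order $3^{nN}D_N^{-p}$, which gives (ii).

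We claim that

$$
|G(y)-G(y')|\le3^n\|y-y'\|^p\qquad(y,y'\in\Gamma). \tag{15}
$$

For two distinct vertices, let $3^{i+1}$ be the side of the smallest aligned block containing both. Their values differ by at most $r_0^p3^{n(i+1)}$. In some coordinate they are separated by a gap $\xi_a-\xi_{a-1}$ with $3^i\mid a$, so their distance is at least $r_03^{ni/p}$. This proves (15) for vertices.

For general $y,y'\in\Gamma$, round each pair of coordinates to the grid. Round toward each other if the closed interval between them contains a grid value, and round both down otherwise. This does not increase the distance. It also preserves the values of $G$, because a point of a long edge moves to an endpoint of that edge. Hence (15) holds.

**The extension.** Take a Whitney partition of unity $\{\psi_Q\}$ on $\mathbb R^n\setminus\Gamma$ (Stein 1970, Chapter VI). Set $G=\sum_Q G(y_Q)\psi_Q$ there, where $y_Q$ is a point of $\Gamma$ nearest to the cube $Q$.

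At a point $y$ at distance $\varrho$ from $\Gamma$, boundedly many $\psi_Q$ are nonzero. Their $i$-th derivatives are $O(\varrho^{-i})$, and their points $y_Q$ lie within $C\varrho$ of $y$. Since $\sum_Q\psi_Q=1$, inequality (15) gives

$$
\|\nabla^iG(y)\|\le C\varrho^{-i}\min\{\varrho^p,1\}\qquad(1\le i\le p).
$$

The values on $\Gamma$ are multiples of $r_0^p$, so (15) also shows that $G$ is constant near each point of $\Gamma$. Thus $G$ is smooth and nonnegative.

Every point of $\gamma$ is within $r_0$ of $\Gamma$. Multiplying $G$ by a small constant therefore gives the derivative bounds and (i). For (iii), take the vertices together with sufficiently many points on each long edge. ∎

## References

S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

J. Bourgain, M. V. Korobkov, and J. Kristensen. On the Morse–Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$. arXiv:1201.1416, 2012.

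Y. Ding, J. Lavaei, and M. Arcak. Time-variation in online nonconvex optimization enables escaping from spurious local minima. *IEEE Trans. Automat. Control* 68, 2023.

N. Doikov, S. U. Stich, and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. *ICML*, 2024.

I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.

N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.

H. Iwakiri, T. Kamijima, S. Ito, and A. Takeda. Prediction-correction algorithm for time-varying smooth non-convex optimization. arXiv:2402.06181, 2024.

T. Kamijima, N. Marumo, and A. Takeda. A simple yet highly accurate prediction-correction algorithm for time-varying optimization. Preprint, 2025.

T. Kamijima, N. Marumo, and A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.

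K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In *Real Algebraic Geometry*, Lecture Notes in Math. 1524, 1992.

K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.

S. C. Milne. Peano curves and smoothness of functions. *Adv. Math.* 35, 1980.

A. Yu. Popkov. Gradient methods for nonstationary unconstrained optimization problems. *Autom. Remote Control* 66, 2005.

A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro. A class of prediction-correction methods for time-varying convex optimization. *IEEE Trans. Signal Process.* 64, 2016.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.* 27, 2017. arXiv:1709.00291.

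H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
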